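\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}
\usepackage{amssymb, amsmath, paralist}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}
\title{Network tracking capacity: A short proof and the limits of its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the Network Tracking Capacity (NTC) theorem of Khan and Jadbabaie, which concerns a linear system estimated by agents that communicate once per system step. The theorem gives a threshold, $C$, such that their estimator can be designed to have bounded mean squared error (MSE) whenever the two-norm of the system matrix is below $C$. We prove this from one scalar inequality for the root mean squared error. The proof keeps their norm estimate, removes the covariance analysis, and requires only that the noise have bounded second moments.

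We also settle the converse, which the original proof does not address. In the worst case over observable systems, $C$ is the exact threshold for the two-norm criterion used in that proof, and for tracking without overshoot. For bounded MSE alone, the converse is false: a network of three agents with $C\leq\sqrt{2}$ tracks every system matrix. It does hold for scalar gain estimators, provided the global observation matrix has full column rank and the noise has zero mean.
\end{abstract}

\section{Introduction}\label{intro}
Networked estimators that communicate once per step of the dynamics must fuse information as fast as the system amplifies errors. Khan and Jadbabaie~\cite{KJ}, following~\cite{KKJM}, measure this trade-off by the \emph{Network Tracking Capacity} (NTC). Their main result~\cite[Theorem~1]{KJ} expresses the NTC as
\begin{equation}\label{ntc}
C \triangleq \dfrac{1}{\min_{W,B}\|W\otimes I_n-BD_H\|_2},
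\end{equation}
where $W$ contains the consensus weights, $B$ contains the local gains, and $D_H$ is determined by the observations. What they prove is achievability: if the system matrix satisfies $\|A\|_2<C$, then some design makes the two-norm of the error matrix less than one, and the mean squared error (MSE) is bounded.

The shortest proof known to us is the one in~\cite{KJ}, and it has two parts. The first selects a minimizer in~\eqref{ntc} and applies sub-multiplicativity. The second~\cite[Section~VI]{KJ} passes to the MSE: it uses independence of the noise over time to solve the covariance recursion, takes the limit, and bounds the resulting matrix series.

We make two contributions. \emph{Firstly}, we replace the second part by the triangle inequality and a one-line induction. The sub-multiplicativity step is already a single line, and we keep it. The proof needs no minimizer, covariance matrix, series, or independence assumption. \emph{Secondly}, we determine in what sense~\eqref{ntc} is an equality. Reversing the same two inequalities shows that $C$ is the exact worst-case threshold for the two-norm criterion of~\cite{KJ}, and for tracking without overshoot. If the theorem is instead read as saying that bounded MSE cannot be guaranteed above $C$, then it is false, and we give a counterexample.

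The tools are standard. Our induction is the invariant-ball argument familiar from input-to-state stability~\cite{JW}, and testing a norm bound on a scaled orthogonal matrix is a usual device in small-gain analysis~\cite{DP}. Scalar gain estimators are developed further in~\cite{KJ14}, and Das and Moura~\cite{DM} derive an analogous capacity for a different filter. Park and Martins~\cite{PM} and Mitra and Sundaram~\cite{MS} avoid capacity restrictions by using richer classes of observers. Our counterexample borrows the spanning-tree weights of~\cite{MS}; the point here is that it stays within the estimator class of~\cite{KJ}.

Section~\ref{prelim} fixes the notation, and Section~\ref{ps} describes the estimator and the tracking criteria. Section~\ref{main} proves the theorem. Section~\ref{conv} studies the converse under bounded MSE, Section~\ref{exam} gives the three-agent example, and Section~\ref{conc} concludes.

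\section{Preliminaries}\label{prelim}
We use the model of~\cite{KJ}, with weaker assumptions on the noise.

\emph{System model}: A state, $\mb{x}_k\in\mathbb{R}^n$, is observed by $N$ agents according to
\begin{equation}\label{sys}
\mb{x}_{k+1}=A\mb{x}_k+\mb{v}_k,\qquad \mb{y}^i_k=H_i\mb{x}_k+\mb{r}^i_k,\qquad 1\leq i\leq N.
\end{equation}
The second moments of $\mb{v}_k$ and $\mb{r}^i_k$ are bounded uniformly in $k$. The noise may be biased and arbitrarily correlated, unless stated otherwise. The global observation matrix, $H$, is obtained by stacking the $H_i$. We assume $H\neq0$, as is the case whenever $(A,H)$ is observable.

\emph{Network connectivity}: The agents are the vertices of an undirected graph, $\mathbb{G}$, with Laplacian $L$. The set $\mc{N}_i$ consists of agent $i$ and its neighbors, and
\[
D_i\triangleq\sum_{j\in\mc{N}_i}H_j^TH_j,\qquad D_H\triangleq\mbox{blockdiag}[D_1,\ldots,D_N].
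\]

\emph{Norms}: We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm. A vector $\mb{z}\in\mathbb{R}^{nN}$ has blocks $\mb{z}^1,\ldots,\mb{z}^N\in\mathbb{R}^n$. For a random vector, $\|\mb{z}\|_{\rm rms}\triangleq(\mathbb{E}\|\mb{z}\|_2^2)^{1/2}$. This is an $L^2$ norm, so it obeys the triangle inequality. We set $1/0=\infty$.

\section{Problem formulation: Three tracking criteria}\label{ps}
A \emph{design} is a pair $(W,B)$, where $W=\{w_{ij}\}$ is row-stochastic with $w_{ij}=0$ for $j\notin\mc{N}_i$, and $B=\mbox{blockdiag}[B_1,\ldots,B_N]$ with $B_i\in\mathbb{R}^{n\times n}$. Given a design, the estimator of~\cite{KJ} is
\begin{equation}\label{est}
\widehat{\mb{x}}^i_{k+1}=A\Big(\sum_{j\in\mc{N}_i}w_{ij}\widehat{\mb{x}}^j_k+B_i\sum_{j\in\mc{N}_i}H_j^T\big(\mb{y}^j_k-H_j\widehat{\mb{x}}^i_k\big)\Big).
\end{equation}
Define
\[
M\triangleq W\otimes I_n-BD_H,\qquad P\triangleq(I_N\otimes A)M.
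\]
The minimum in~\eqref{ntc} is that of $\|M\|_2$ over all designs\footnote{It is attained, although we do not use this. The matrices $W\otimes I_n$ form a compact set and the matrices $BD_H$ form a subspace, so the set of all $M$ is closed.}. The design $(I_N,0)$ shows that $C\geq1$.

Let $\mb{e}^i_k\triangleq\widehat{\mb{x}}^i_k-\mb{x}_k$. Since the rows of $W$ sum to one and $\mb{y}^j_k-H_j\widehat{\mb{x}}^i_k=\mb{r}^j_k-H_j\mb{e}^i_k$, the expression that $A$ multiplies in~\eqref{est} equals
\[
\mb{x}_k+(M\mb{e}_k)^i+\boldsymbol{\eta}^i_k,\qquad\mbox{where }\boldsymbol{\eta}^i_k\triangleq B_i\sum_{j\in\mc{N}_i}H_j^T\mb{r}^j_k.
\]
Subtracting~\eqref{sys} from~\eqref{est} therefore gives
\begin{equation}\label{err}
\mb{e}_{k+1}=P\mb{e}_k+\mb{u}_k,\qquad \mb{u}^i_k\triangleq A\boldsymbol{\eta}^i_k-\mb{v}_k.
\end{equation}
Put $\varepsilon_k\triangleq\|\mb{e}_k\|_{\rm rms}$, so that $\varepsilon_k^2$ is the network MSE, and $\sigma\triangleq\sup_k\|\mb{u}_k\|_{\rm rms}<\infty$. We allow any initialization with $\varepsilon_0<\infty$. A design may be said to track $A$ in the following senses:
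\begin{enumerate}[(a)]
\item \emph{Two-norm criterion}: $\|P\|_2<1$. This is the criterion in the proof of~\cite[Theorem~1]{KJ}.
\item \emph{No overshoot}: There is a $c<\infty$, independent of the initialization, such that $\varepsilon_k\leq\max\{\varepsilon_0,c\}$ for all $k$.
\item \emph{Bounded MSE}: $\sup_k\varepsilon_k<\infty$ for every initialization.
\end{enumerate}

\begin{defn}\label{cap}
The capacity under a criterion is the supremum of all $a\geq0$ such that every $A$ with $\|A\|_2\leq a$ and $(A,H)$ observable has a design meeting that criterion\footnote{The worst case over $A$ is needed. A nilpotent $A$ of any norm is tracked with bounded MSE by the design $(I_N,0)$.}. The capacities under (a), (b), and (c) are denoted by $C_{\rm norm}$, $C_{\rm os}$, and $C_{\rm mse}$.
\end{defn}

\section{Network tracking capacity}\label{main}
The proof rests on the identity
\begin{equation}\label{block}
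\|P\mb{z}\|_2^2=\sum_{i=1}^N\|A(M\mb{z})^i\|_2^2.
\end{equation}
It shows that $\|P\|_2\leq\|A\|_2\|M\|_2$, with equality when $A$ is a multiple of an orthogonal matrix. Part (i) of the following theorem contains the statement proved in~\cite{KJ}, and part (ii) is its converse.

\begin{theorem}\label{thm}
Let $C$ be given by~\eqref{ntc}, and let $0\leq a<\infty$.
\begin{enumerate}[(i)]
\item If $a<C$, then one design meets (a), (b), and (c) for every $A$ with $\|A\|_2\leq a$.
\item If $a\geq C$, then there is an $A$, with $\|A\|_2=a$ and $(A,H)$ observable, for which no design meets (a). If $a>C$, then no design meets (b) for this $A$.
\end{enumerate}
Consequently,
\[
C_{\rm norm}=C_{\rm os}=C\leq C_{\rm mse}.
\]
\end{theorem}
\begin{IEEEproof}
(i) Since $a<C$, some design has $p\triangleq a\|M\|_2<1$. By~\eqref{block}, $\|P\|_2\leq p$, which is (a). The triangle inequality in~\eqref{err} gives
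\begin{equation}\label{key}
\varepsilon_{k+1}\leq p\,\varepsilon_k+\sigma.
\end{equation}
Let $t\triangleq\max\{\varepsilon_0,\sigma/(1-p)\}$. If $\varepsilon_k\leq t$, then $\varepsilon_{k+1}\leq pt+(1-p)t=t$. Hence $\varepsilon_k\leq t$ for all $k$, which gives (b) and (c).

(ii) Normalize a non-zero row of $H$ to a unit vector $\mb{q}_1^T$, and extend $\mb{q}_1$ to an orthonormal basis $\mb{q}_1,\ldots,\mb{q}_n$. Let $U^T$ permute this basis cyclically, and take $A=aU$. The rows $\mb{q}_1^TA^l=a^l\mb{q}_{l+1}^T$, $0\leq l<n$, are independent, so $(A,H)$ is observable. By~\eqref{block}, every design has
\[
\|P\|_2=a\|M\|_2\geq a/C\geq1,
\]
so (a) fails. If $a>C$, then $\|P\|_2>1$. Take a unit vector $\mb{z}$ with $\|P\mb{z}\|_2=\|P\|_2$, and initialize with $\mb{e}_0=t\mb{z}$, $t>0$. Then $\varepsilon_0=t$, while the triangle inequality in~\eqref{err} gives $\varepsilon_1\geq t\|P\|_2-\sigma$. For any fixed $c$, this exceeds $\max\{t,c\}$ once $t$ is large, so (b) fails.
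\end{IEEEproof}

\subsection{Discussion}
\begin{enumerate}[(i)]
\item The simplification costs only a constant. Our ultimate bound on the MSE has the factor $(1-p)^{-2}$, whereas the covariance series of~\cite{KJ} has $(1-p^2)^{-1}$ under its stronger noise assumptions. The threshold is the same.

\item Bounded MSE below $C$ does not depend on the dynamics being linear or time-invariant. Replace $A$ in~\eqref{sys} and~\eqref{est} by maps $f_k$ with Lipschitz constant $a<C$. Then $\mb{e}^i_{k+1}=f_k(\mb{x}_k+(M\mb{e}_k)^i+\boldsymbol{\eta}^i_k)-f_k(\mb{x}_k)-\mb{v}_k$. Thus~\eqref{key} holds with $\sigma=\sup_k\big(a\|\boldsymbol{\eta}_k\|_{\rm rms}+\sqrt{N}\|\mb{v}_k\|_{\rm rms}\big)$, and (b) and (c) follow as before.
\end{enumerate}

\section{The converse under bounded MSE}\label{conv}
The informal definition of the NTC in~\cite[Definition~1]{KJ} refers to bounded MSE, so one may ask whether $C=C_{\rm mse}$. This section is not needed for Theorem~\ref{thm}. It shows that this equality fails in general, and that it holds for a symmetric class of designs.

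\subsection{General designs}
The first lemma shows that a single deficient neighborhood makes $C$ finite.
\begin{lem}\label{upper}
If $D_i$ is singular, then $C\leq\sqrt{|\mc{N}_i|}$.
\end{lem}
\begin{IEEEproof}
Take a unit vector $\mb{q}$ with $D_i\mb{q}=\mb{0}$. Let $\mb{z}^j=\mb{q}$ for $j\in\mc{N}_i$, and $\mb{z}^j=\mb{0}$ otherwise. For every design,
\[
(M\mb{z})^i=\sum_{j\in\mc{N}_i}w_{ij}\mb{q}-B_iD_i\mb{q}=\mb{q}.
\]
Since $\|\mb{z}\|_2=\sqrt{|\mc{N}_i|}$, we get $\|M\|_2\geq1/\sqrt{|\mc{N}_i|}$.
\end{IEEEproof}

In contrast, a single complete neighborhood makes $C_{\rm mse}$ infinite on a connected graph. The weights below follow the idea of~\cite[Section~4]{MS}.
\begin{lem}\label{tree}
If $\mathbb{G}$ is connected and some $D_\ell$ is invertible, then one design has bounded MSE for every $A$. In particular, $C_{\rm mse}=\infty$.
\end{lem}
\begin{IEEEproof}
Set $w_{\ell\ell}=1$ and $B_\ell=D_\ell^{-1}$. For each $i\neq\ell$, choose a neighbor $\pi(i)$ that is one hop closer to $\ell$, and set $w_{i\pi(i)}=1$ and $B_i=0$. All other weights are zero. Then~\eqref{err} becomes
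\[
\mb{e}^\ell_{k+1}=\mb{u}^\ell_k,\qquad \mb{e}^i_{k+1}=A\mb{e}^{\pi(i)}_k-\mb{v}_k\quad(i\neq\ell).
\]
Induction on the distance from $i$ to $\ell$ gives $\sup_k\|\mb{e}^i_k\|_{\rm rms}<\infty$ for every $i$.
\end{IEEEproof}

Together, the two lemmas give $C<C_{\rm mse}=\infty$ on every connected network in which some, but not all, of the $D_i$ are invertible. The design in Lemma~\ref{tree} does not depend on $A$. Hence, requiring a common design for all $A$ would not restore the equality.

\subsection{Scalar gain estimators}
The gap above arises because a non-symmetric $M$ can be nilpotent and still have a large norm. Symmetry excludes this. We include the following elementary observation for completeness. Its proof uses only the sparsity and row sums of $W$, so negative weights may be allowed.

\begin{lem}\label{sym}
Let $H$ have full column rank, and let the noise have zero mean. Restrict the designs to a non-empty family, $\mc{F}$, in which every $M$ is symmetric. Then the capacity under bounded MSE is $C_{\mc{F}}\triangleq1/\inf_{\mc{F}}\|M\|_2$.
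\end{lem}
\begin{IEEEproof}
For $a<C_{\mc{F}}$, the proof of Theorem~\ref{thm}(i) applies unchanged. For $a>C_{\mc{F}}$, take $A=aI_n$; the pair $(A,H)$ is observable by the rank assumption. Each $M$ in the family has a real unit eigenvector, $\mb{z}$, whose eigenvalue satisfies $a|\lambda|=a\|M\|_2>1$. With $\mb{e}_0=\mb{z}$, taking expectations in~\eqref{err} gives $\mathbb{E}[\mb{e}_k]=(a\lambda)^k\mb{z}$. Therefore $\varepsilon_k\geq(a|\lambda|)^k\rightarrow\infty$.
\end{IEEEproof}

The scalar gain estimators of~\cite[Section~VII]{KJ} have $W=I_N-\alpha L$ and $B=\alpha I_{nN}$, so $M=I_{nN}-\alpha(L\otimes I_n+D_H)$ is symmetric. Under the assumptions of Lemma~\ref{sym}, their capacity, $C_\alpha$, is thus exact for bounded MSE as well.

\section{Illustration}\label{exam}
Let $n=N=3$, let $\mathbb{G}$ be the path with agent $2$ in the middle, and let agent $i$ observe the $i$th coordinate of the state. Then $H=I_3$, so $(A,H)$ is observable for every $A$. We have $D_1=\mbox{diag}[1,1,0]$ and $|\mc{N}_1|=2$, so Lemma~\ref{upper} gives $C\leq\sqrt{2}$.

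On the other hand, $D_2=I_3$. With $\mb{y}_k$ and $\mb{r}_k$ denoting the stacked observations and noise, the design of Lemma~\ref{tree} is
\[
\widehat{\mb{x}}^2_{k+1}=A\mb{y}_k,\qquad \widehat{\mb{x}}^1_{k+1}=\widehat{\mb{x}}^3_{k+1}=A\widehat{\mb{x}}^2_k.
\]
Its errors are
\[
\mb{e}^2_{k+1}=A\mb{r}_k-\mb{v}_k,\qquad \mb{e}^1_{k+2}=\mb{e}^3_{k+2}=A^2\mb{r}_k-A\mb{v}_k-\mb{v}_{k+1},
\]
and the MSE is bounded for every $A$. For example, $A=2I_3$ lies above $C$ and is not observable from the measurements of any strict subset of the agents. Here $\|P\|_2=2\sqrt{2}$, in agreement with the failure of the two-norm criterion, but $P^2=0$.

\section{Conclusions}\label{conc}
The achievability of the NTC follows from the scalar inequality~\eqref{key}, for any noise with bounded second moments. The formula~\eqref{ntc} is the exact worst-case capacity under the two-norm criterion and under the no-overshoot criterion. Under bounded MSE alone it is a lower bound, which can be finite when the true capacity is infinite. We have not determined $C_{\rm mse}$ for general networks.

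\end{document}
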